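\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\src}{\mathit{src}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\grounded}{\mathsf{gr}}
\newcommand{\stable}{\mathsf{stb}}
\newcommand{\complete}{\mathsf{comp}}
\newcommand{\half}{\tfrac12}
\newcommand{\inc}{\mathrel{\#}}
\newcommand{\Q}{\mathcal{Q}}

\title{Reading the Record:\\What Verdicts Reveal About Perspective Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

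\maketitle

\begin{abstract}
In context-dependent argumentation, an agent chooses which perspectives are active, and the attacks of the others are inverted. We ask what the accepted arguments must reveal about this choice. The activations under which a set is admissible, complete, or stable turn out to be closed under union. From this we characterise the maps from activations to extensions that a framework can have, under grounded, stable, preferred, and complete semantics, up to auxiliary arguments that add no information. The conditions are necessary for every priority, and sufficient when one mandatory perspective is available. They determine the least number of distinct extensions needed to make a target follow a given decision rule. For strict majority among $k$ optional perspectives, grounded semantics needs exactly $\binom{k}{\lfloor k/2\rfloor}+1$, and no rule needs more. If blocked attacks are deleted instead, two grounded extensions suffice for every rule. Under inversion, majority can be implemented with two preferred extensions, but frameworks of polynomial size need $2^{\Omega(k/\log k)}$ extensions for credulous acceptance under each of the four semantics.
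\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a board that reviews a proposal through several tracks. The arguments and their conflicts are public, and so is the final list of upheld arguments. The roster of tracks that took part is not. A sponsor who kept one track away would like this to stay unnoticed. The board may have its own reasons for discretion, for instance when a track has recused itself. An auditor wants the opposite: to read the roster off the published list.

Suppose the board can design the whole framework. It fixes a rule, say that the proposal passes when a majority of the tracks take part. It may add as many procedural arguments as it likes, although their status will be published too. Can it arrange that the record shows whether the proposal passed, and nothing else? If not, how much more must the record show?

Sadowski and Chudziak~\cite{sc-lens} introduced the model in which this question arises. Each argument belongs to a perspective, an agent chooses the active perspectives, and an attack from an inactive perspective is turned against its source. They ask whether some choice gets a target accepted. Their later work compares this model with value-based argumentation~\cite{sc-values} and with the deletion of blocked attacks~\cite{sc-removal}. To our knowledge, what the outcome discloses about the choice has not been studied.

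We answer the question for the four semantics of~\cite{sc-lens}. A verdict that is admissible under two rosters is admissible under their union. Theorem~\ref{thm:tables} shows that this law, its analogues for complete and stable sets, and simple order conditions are the only constraints, provided that a mandatory perspective and uninformative auxiliary arguments are allowed. Theorem~\ref{thm:count} then gives the least number of verdicts for every non-constant decision rule. Theorem~\ref{thm:size} shows that small frameworks for majority have many verdicts under all four semantics.

\section{Regimes and Verdicts}
\label{sec:model}

We use the perspective-labeled frameworks of~\cite{sc-lens}, with a fixed priority and a set of mandatory perspectives.

\begin{definition}[Framework]
A \emph{framework} is a tuple $\langle \Args, R, \Pi, \src, \pi, M\rangle$. Here $\Args$ is a finite set of arguments, $R\subseteq\Args\times\Args$ is the attack relation, $\Pi$ is a finite set of perspectives, $\src\colon\Args\to\Pi$ gives sources, $\pi\colon\Pi\to\mathbb N$ is a priority, and $M\subseteq\Pi$ is the set of mandatory perspectives. The members of $P=\Pi\setminus M$ are \emph{optional}, and $k=|P|$. A \emph{regime} is a set $\rho\subseteq P$. The perspectives in $P\setminus\rho$ are \emph{muted}. An attack $(a,b)$ \emph{succeeds} under $\rho$ if $\src(a)\in\rho\cup M$ and $\pi(\src(a))\ge\pi(\src(b))$. Otherwise it is \emph{blocked}. The defeat relation is
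\[
D_\rho=\{(a,b)\in R : (a,b)\text{ succeeds}\}\cup\{(b,a) : (a,b)\in R\text{ is blocked}\}.
\]
\end{definition}

Inverting a blocked attack goes back to preference-based argumentation~\cite{amgoud}. The \emph{deletion} reading omits the second set. We use inversion unless we say otherwise.

For $\sigma\in\{\grounded,\stable,\pref,\complete\}$, let $\sigma(\rho)$ be the set of $\sigma$-extensions of $\langle\Args,D_\rho\rangle$~\cite{dung}. A \emph{$\sigma$-verdict} is a set that lies in $\sigma(\rho)$ for some regime $\rho$. Our observer knows the framework and sees one verdict.

Two arguments are \emph{adjacent} if one attacks the other in $R$. Under every regime, this holds exactly when one defeats the other. So conflict-freeness does not depend on the regime. We write $N(E)$ for the set of arguments adjacent to a member of $E$.

\paragraph{Clauses.}
A \emph{dual-Horn clause} is a possibly empty disjunction of literals ``$q\in\rho$'' and at most one literal ``$p\notin\rho$''. A family $K$ of regimes is \emph{union-closed} if $\rho,\tau\in K$ implies $\rho\cup\tau\in K$. It is classical that the union-closed families are exactly those defined by sets of dual-Horn clauses~\cite{horn}. Indeed, each such clause is preserved under union. Conversely, let $K$ be union-closed and $\tau\notin K$. If no member of $K$ lies inside $\tau$, the clause $\bigvee_{q\notin\tau}(q\in\rho)$ holds on $K$ and fails at $\tau$. Otherwise the union of those members misses some $p\in\tau$, and we add the literal ``$p\notin\rho$'' to that clause.

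\begin{proposition}[Union law]
\label{prop:union}
For every $E\subseteq\Args$, the regimes under which $E$ is admissible are defined by at most $|\Args|$ dual-Horn clauses. The same holds for complete and for stable. In particular, these three families are union-closed.
\end{proposition}

\textit{Proof.} An argument $b$ defeats $a$ iff $(b,a)$ is a successful attack or $(a,b)$ is a blocked one. As a condition on $\rho$, the first case is constant or is ``$\src(b)\in\rho$''. The second is constant or is ``$\src(a)\notin\rho$''. The negative literal does not depend on $b$. So for every set $S$, the condition ``some member of $S$ defeats $a$'' is always true or is a dual-Horn clause.

If $E$ is not conflict-free, all three families are empty. Otherwise let $U=\Args\setminus(E\cup N(E))$. Every defeater of a member of $E$ lies in $N(E)$, and every member of $N(E)$ defeats, or is defeated by, a member of $E$. Hence $E$ is admissible iff it defeats every $a\in N(E)$. It is stable iff moreover $U=\emptyset$. An admissible $E$ defends no member of $N(E)$, and it defends $a\in U$ iff $a$ has no defeater in $U$. So it is complete iff every $a\in U$ is defeated by a member of $U$. Each argument contributes at most one clause. \qed

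\medskip
One consequence is that a successful manipulation leaves a trace. Suppose that $t$ is in no admissible set under the full regime $P$, and let $E$ be a verdict containing $t$. Then $E$ is admissible under the union of all regimes that produce it, so this union is not $P$. From $E$ alone, the observer can name a perspective that was muted. In the example of~\cite{sc-lens}, the verdict $\{d,t\}$ shows in this way that $\alpha$ was muted.

\section{A Worked Example}
\label{sec:example}

\paragraph{Setup.}
Let $P=\{\alpha,\beta\}$, with one mandatory perspective and a constant priority. We use two frameworks. In both, $\src(a)=\alpha$, $\src(b)=\beta$, and all other arguments are mandatory. The attacks of $F_1$ form the cycle $a\to t\to b\to s\to a$. The attacks of $F_2$ are $a\to x\to t$, $b\to y\to t$, $x\to x$, and $y\to y$. Table~\ref{tab:example} lists the grounded extensions.

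\begin{table}[h]
\centering
\small
\begin{tabular}{cccc}
\toprule
Regime & $F_1$ & $F_2$ & $F_2$ under deletion\\
\midrule
$\emptyset$ & $\{s,t\}$ & $\emptyset$ & $\{a,b\}$\\
$\{\alpha\}$ & $\{s,t\}$ & $\{a\}$ & $\{a,b\}$\\
$\{\beta\}$ & $\{s,t\}$ & $\{b\}$ & $\{a,b\}$\\
$\{\alpha,\beta\}$ & $\emptyset$ & $\{a,b,t\}$ & $\{a,b,t\}$\\
\bottomrule
\end{tabular}
\caption{Grounded verdicts of the two frameworks.}
\label{tab:example}
\end{table}

\paragraph{Result 1: acceptance can hide who was muted.}
In $F_1$, the target $t$ is in the grounded extension iff some perspective is muted, and the verdict shows nothing else.

\textit{Proof.} Under the full regime every argument has a defeater, so the grounded extension is empty. If $\alpha$ is muted, then $t$ has no defeater and defeats both $a$ and $b$. These are the only neighbours of $s$, so the grounded extension is $\{s,t\}$. If $\beta$ is muted, the same holds with $s$ and $t$ exchanged. \qed

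\paragraph{Result 2: rejection cannot.}
Take any framework with $P=\{\alpha,\beta\}$ in which $t$ is in the grounded extension iff no perspective is muted. Then $\{\alpha\}$ and $\{\beta\}$ have different grounded verdicts.

\textit{Proof.} Suppose that both have the verdict $E$. Then $t\notin E$. By Proposition~\ref{prop:union}, $E$ is complete under $\{\alpha,\beta\}$. So it contains the grounded extension of that regime, and hence $t$. This is a contradiction. \qed

\medskip
The two rules split the regimes in the same way, yet only one of them can be implemented discreetly. No redesign of $F_2$ removes its leak. The last column of Table~\ref{tab:example} shows that the obstacle comes from inversion.

\section{Verdict Tables}
\label{sec:tables}

We now determine all obstacles of this kind. A table specifies the desired extensions for each regime. A framework that realises it may use further arguments, but their status must follow from the specified part of the verdict.

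\begin{definition}[Table, realisation]
\label{def:table}
A \emph{table} $T$ assigns to each regime $\rho\subseteq P$ a set $T(\rho)$ of subsets of a finite set $V$. The members of $\Omega=\bigcup_\rho T(\rho)$ are its \emph{entries}. A framework with optional perspectives $P$ and $V\subseteq\Args$ \emph{realises} $T$ under $\sigma$ if the map $E\mapsto E\cap V$ is an isomorphism of inclusion orders from its $\sigma$-verdicts onto $\Omega$, and it maps $\sigma(\rho)$ onto $T(\rho)$ for every $\rho$.
\end{definition}

Every framework realises its own table $\rho\mapsto\sigma(\rho)$, with $V=\Args$. So a description of the realisable tables describes all frameworks, up to an inclusion-preserving renaming of their verdicts.

In this section $W,X,Y,Z$ range over $\Omega$. Let $K_X$ be the least union-closed family that contains every $\rho$ with $X\in T(\rho)$. Put
\[
T^*(\rho)=\{X : \rho\in K_X\}\supseteq T(\rho).
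\]
Two entries are \emph{compatible} if some entry contains both. Otherwise we write $X\inc Y$. Note that $X\inc Y$ and $Y\subseteq Z$ imply $X\inc Z$. A set of entries is \emph{coherent} if its members are pairwise compatible. The empty set is coherent.

\begin{theorem}
\label{thm:tables}
A table $T$ is realisable under $\sigma$ iff the condition for $\sigma$ holds for every regime $\rho$.
\begin{description}[leftmargin=4.2em,labelwidth=3.7em,itemsep=1pt]
\item[$\grounded$:] $T(\rho)$ has exactly one entry, and it is contained in every entry of $T^*(\rho)$.
\item[$\stable$:] $T^*(\rho)=T(\rho)$, and $\Omega$ is an antichain.
\item[$\pref$:] $T(\rho)$ is an antichain, and every coherent subset of $T^*(\rho)$ has an upper bound in $T(\rho)$.
\item[$\complete$:] $T^*(\rho)=T(\rho)$, and every coherent subset of $T(\rho)$ has a least upper bound in the ordered set $T(\rho)$.
\end{description}
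The conditions are necessary for every priority and every mandatory set. When they hold, a constant priority and one mandatory perspective suffice.
\end{theorem}

For tables with one entry per regime, the first three conditions have a simple reading. Merge any regimes that share a verdict. The grounded verdict can only shrink, the stable verdict stays the same, and the preferred verdict can only grow.

\medskip
\textit{Proof of necessity.} The conditions refer only to the inclusion order, so we may assume $V=\Args$ and $T(\rho)=\sigma(\rho)$. We apply Proposition~\ref{prop:union} in each case.

For $\grounded$, every entry of $T^*(\rho)$ is complete under $\rho$, so it contains the grounded extension. For $\stable$ and $\complete$, we get $T^*=T$ directly. A stable verdict is adjacent to every argument outside it, so no proper superset is conflict-free, and $\Omega$ is an antichain. The preferred extensions of one regime form an antichain by definition.

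Finally, let $\sigma\in\{\pref,\complete\}$ and take a coherent subset of $T^*(\rho)$. Its members are admissible under $\rho$. Any two of them lie in a common verdict, and conflict-freeness does not depend on the regime. So their union is conflict-free, and hence admissible under $\rho$. An admissible set lies in a preferred extension. It also lies in a least complete extension, obtained by repeatedly adding the arguments it defends~\cite{dung}. \qed

\paragraph{Guarded equations.}
For sufficiency, a framework has to test the regime without recording the result of the test. We isolate this step in a lemma.

We use the values $0,\half,1$, with $\wedge=\min$, $\vee=\max$, and $\neg x=1-x$. An empty conjunction is $1$ and an empty disjunction is $0$. A \emph{formula} is built from variables and the three constants by these operations. For assignments, $s\sqsubseteq s'$ means that $s'$ agrees with $s$ wherever $s$ is not $\half$. Every formula is monotone for $\sqsubseteq$. The symbol $\le$ denotes the numerical order.

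A \emph{complete labelling} of $\langle\Args,D\rangle$ is a map $L\colon\Args\to\{0,\half,1\}$ with $L(a)=\bigwedge_{(b,a)\in D}\neg L(b)$ for all $a$. The map $L\mapsto L^{-1}(1)$ is an order isomorphism from the complete labellings under $\sqsubseteq$ onto the complete extensions under inclusion. The least, the maximal, and the two-valued labellings give the grounded, preferred, and stable extensions~\cite{caminada}.

\begin{definition}[Guarded system]
A \emph{guarded system} has finitely many variables. Each variable $x$ has one equation
\[
x=g_x\vee\big([\rho\in K_x]\wedge f_x\big),
\]
where $g_x$ and $f_x$ are formulas and $K_x$ is union-closed. The \emph{guard} $[\rho\in K_x]$ is $1$ or $0$ according as $\rho\in K_x$ or not. A solution $s$ at $\rho$ is \emph{quiet} if $f_x(s)\le g_x(s)$ for every $x$ with $\rho\notin K_x$.
\end{definition}

In a quiet solution, no failed guard makes a difference. An ordinary equation $x=g_x$ is the case $f_x=0$ and $K_x=2^P$.

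\begin{lemma}
\label{lem:compile}
For every guarded system there is a framework with a constant priority and one mandatory perspective that contains the variables as arguments and has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For each $\rho$, restriction to the variables is a $\sqsubseteq$-isomorphism from the complete labellings under $\rho$ onto the solutions at $\rho$.
\item There is a $\sqsubseteq$-monotone map $\lambda$, independent of $\rho$, such that the labelling of every quiet solution $s$ is $\lambda(s)$.
\item If the constant $\half$ does not occur in the system, two-valued solutions have two-valued labellings.
\end{enumerate}
\end{lemma}

\textit{Proof.} The variables are mandatory arguments. Since the priority is constant, attacks from mandatory arguments always succeed. A fresh mandatory argument attacked by mandatory arguments $a_1,\dots,a_j$ has the label $\neg a_1\wedge\dots\wedge\neg a_j$. One that is attacked only by itself has the label $\half$. So every formula is computed by a circuit of mandatory arguments, which is acyclic apart from the loops for $\half$.

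Fix a variable $x$. Write $g=g_x$ and $h=g_x\vee f_x$, so that $g\le h$. Add circuits for $g$, $h$, and $\neg h$. Define $K_x$ by dual-Horn clauses. For each clause $C$, add the following fresh arguments:
\begin{itemize}[itemsep=1pt]
\item a centre $w$, which has source $p$ if $C$ has a literal ``$p\notin\rho$'' and is mandatory otherwise;
\item a leaf $u_q$ with source $q$ for each literal ``$q\in\rho$'' of $C$, with the attack $u_q\to w$;
\item a mandatory leaf $u_C$, with the attack $w\to u_C$.
\end{itemize}
The output for $g$ attacks $w$, and the output for $\neg h$ attacks every leaf. Only the attacks between the centre and the leaves can be inverted. Under any regime, each leaf either defeats $w$ or is defeated by it, and not both. Some leaf defeats $w$ iff $C$ holds.

If $C$ fails, then $w$ has the label $\neg g$, and every leaf has the label $h\wedge g=g$. If $C$ holds, a leaf that defeats $w$ has the label $h$. So $w$ has the label $\neg g\wedge\neg h=\neg h$, and the other leaves have the label $h\wedge h=h$. In summary,
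\begin{equation}
\label{eq:gadget}
(\text{centre},\ \text{every leaf})=
\begin{cases}
(\neg h,\ h)&\text{if $C$ holds,}\\
(\neg g,\ g)&\text{if $C$ fails.}
\end{cases}
\end{equation}
Now add a circuit for $\neg(h\wedge\bigwedge_C u_C)$ and make its output the only attacker of $x$. The labelling condition at $x$ says that $x=h$ if $\rho\in K_x$ and that $x=g$ otherwise. This is the equation of $x$.

For fixed $\rho$, the labelling conditions at the other arguments determine each of their labels as a formula in the variables. This gives (i) and (iii). Let $\lambda(s)$ be the labelling obtained from $s$ by using the first case of~\eqref{eq:gadget} for all clauses. It is given by formulas that do not depend on $\rho$. If $s$ is quiet, then for each variable either all its clauses hold or $g=h$. So the labelling of $s$ is $\lambda(s)$. \qed

\medskip
\textit{Proof of sufficiency.} For each semantics we give a guarded system, an assignment $s_X$ for each entry $X$, and a formula $\varphi_v$ for each $v\in V$, such that:
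\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $X\subseteq Y$ implies $s_X\sqsubseteq s_Y$, and $\varphi_v(s_X)=1$ iff $v\in X$;
\item if $X\in T(\rho)$, then $s_X$ is a quiet solution at $\rho$;
\item these are exactly the least, the two-valued, the maximal, or all solutions at $\rho$, for $\grounded$, $\stable$, $\pref$, or $\complete$ respectively.
\end{enumerate}
We then add each $v\in V$ as a new variable with the equation $v=\varphi_v$, and apply Lemma~\ref{lem:compile}. The sets $E_X=\lambda(s_X)^{-1}(1)$ satisfy $E_X\cap V=X$, they grow with $X$, and $\sigma(\rho)=\{E_X:X\in T(\rho)\}$. So the framework realises $T$.

\paragraph{Stable semantics.}
Take variables $b_W$ for $W\in\Omega$ and one more variable $z$, with
\[
b_W=[\rho\in K_W]\wedge\bigwedge_{Y\ne W}\neg b_Y,
\qquad
z=\neg z\wedge\bigwedge_W\neg b_W .
\]
Let $s_X$ set $b_X=1$ and all other variables to $0$. Put $\varphi_v=\bigvee_{W\ni v}b_W$. Then (a) holds because $\Omega$ is an antichain. If $X\in T(\rho)$, then $s_X$ is a solution. It is quiet, since the guarded formula of $b_W$ is $0$ for $W\ne X$. In a two-valued solution, the last equation forces $z=0$ and $b_X=1$ for some $X$. The equation of $b_X$ then gives $b_Y=0$ for $Y\neq X$, and $X\in T^*(\rho)=T(\rho)$. This proves (c). The constant $\half$ is not used, so part (iii) of the lemma applies.

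\paragraph{Grounded semantics.}
Take variables $m_Y$ for $Y\in\Omega$, with
\[
m_Y=\bigvee_{Z\subsetneq Y}m_Z\ \vee\ \big([\rho\in K_Y]\wedge m_Y\big).
\]
Define
\begin{equation}
\label{eq:mcode}
s_X(m_Y)=\half\ \text{ if }X\subseteq Y,\qquad s_X(m_Y)=0\ \text{ otherwise},
\end{equation}
and $\varphi_v=\bigwedge_{Y\not\ni v}\neg m_Y$. Then (a) holds. Let $T(\rho)=\{X\}$. For $Y\ne X$, both the unguarded and the guarded formula of $m_Y$ have the value $s_X(m_Y)$ at $s_X$. For $Y=X$, the guard holds and the right side is $\half$. This gives (b).

Now take any solution at $\rho$. We show by upward induction that $m_Y=0$ whenever $X\not\subseteq Y$. No $Z\subsetneq Y$ contains $X$, so the unguarded formula is $0$. The guard fails by the condition for $\grounded$. Hence $s_X$ is the least solution.

\paragraph{Preferred semantics.}
Take variables $b_W$, write $e_W=\bigwedge_{Y\inc W}\neg b_Y$, and use
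\[
b_W=(e_W\wedge\half)\ \vee\bigvee_{Z\supsetneq W}b_Z\ \vee\ \big([\rho\in K_W]\wedge e_W\wedge b_W\big).
\]
Define
\begin{equation}
\label{eq:bcode}
s_X(b_W)=1\ \text{ if }W\subseteq X,\qquad
s_X(b_W)=0\ \text{ if }W\inc X,\qquad
s_X(b_W)=\half\ \text{ otherwise},
\end{equation}
and $\varphi_v=\bigvee_{W\ni v}b_W$. Then (a) holds, and in fact $s_X\sqsubseteq s_Y$ iff $X\subseteq Y$. Since incompatibility passes to larger entries, at $s_X$ we have
\begin{equation}
\label{eq:e}
e_W=1\ \text{ if }W\subseteq X,\qquad e_W=0\ \text{ iff }W\inc X.
\end{equation}

Let $X\in T(\rho)$. By~\eqref{eq:e}, the guarded formula $e_W\wedge b_W$ has the value $s_X(b_W)$. The unguarded formula is $1$ if $W\subsetneq X$, is $0$ if $W\inc X$, and is $\half$ otherwise. So it also has the value $s_X(b_W)$, except for $W=X$. There the guard holds and the right side is $1$. This gives (b).

Now take any solution $s$ at $\rho$, and let $B=\{W:s(b_W)=1\}$. For a maximal member $W$ of $B$, the unguarded formula is below $1$. So $W\in T^*(\rho)$ and $e_W=1$. The maximal members of $B$ therefore form a coherent subset of $T^*(\rho)$. Let $X\in T(\rho)$ be an upper bound. If $s(b_W)=1$, then $W\subseteq X$. If $s(b_W)=0$, then $e_W=0$, so $W\inc Y$ for some $Y\in B$, and hence $W\inc X$. Thus $s\sqsubseteq s_X$. Since $T(\rho)$ is an antichain, (c) follows.

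\paragraph{Complete semantics.}
Here every solution counts, so we couple the two kinds of variables. With $e_W$ as before, use
\begin{align}
m_Y&=\bigvee_{Z\subsetneq Y}m_Z\ \vee\ \Big([\rho\in K_Y]\wedge\half\wedge\bigwedge_{W\not\subseteq Y}\neg b_W\Big),\label{eq:up}\\
b_W&=m_W\vee\bigvee_{Z\supsetneq W}b_Z\ \vee\ \Big([\rho\in K_W]\wedge e_W\wedge\bigwedge_{Y\not\supseteq W}\neg m_Y\Big).\label{eq:down}
\end{align}
Define $s_X$ by~\eqref{eq:mcode} and~\eqref{eq:bcode}, and put $\varphi_v=\bigvee_{W\ni v}b_W$. Then (a) holds.

Let $X\in T(\rho)$ and evaluate at $s_X$. In~\eqref{eq:up}, the guarded formula has the value $s_X(m_Y)$ for all $Y$, and so does the unguarded formula for $Y\ne X$. In~\eqref{eq:down}, the last conjunction is $1$ if $W\subseteq X$ and $\half$ otherwise. By~\eqref{eq:e}, the guarded formula thus has the value $s_X(b_W)$. The unguarded formula is $1$ if $W\subsetneq X$ and $0$ if $W\inc X$. In the remaining case it is below $1$, and some entry $Z$ contains both $W$ and $X$. Then $m_W=\half$ if $Z=W$, and $b_Z\ge\half$ if $Z\ne W$, so the value is $\half$. Hence the unguarded formula has the value $s_X(b_W)$ for $W\neq X$. The guards of $m_X$ and $b_X$ hold, and their right sides are $\half$ and $1$. This gives (b).

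Now take any solution $s$ at $\rho$. Let $B=\{W:s(b_W)=1\}$, and let $B_0$ be the set of its maximal members. Recall that $T^*=T$. By upward induction in~\eqref{eq:up}, each $m_Y$ is $0$ or $\half$. It is $\half$ iff $Y$ contains an entry of $T(\rho)$ that is an upper bound of $B$. For $W\in B_0$ the unguarded formula in~\eqref{eq:down} is below $1$, so $W\in T(\rho)$ and $e_W=1$. Thus $B_0$ is a coherent subset of $T(\rho)$. Let $X$ be its least upper bound in $T(\rho)$. Then $m_Y=\half$ iff $X\subseteq Y$, which is~\eqref{eq:mcode}.

We show by downward induction that $b_W=0$ whenever $W\inc X$. We have $m_W=0$, and $b_Z=0$ for all $Z\supsetneq W$. If $W\notin T(\rho)$, the guard fails. If $W\in T(\rho)$, then $B_0\cup\{W\}$ is not coherent, since an upper bound in $T(\rho)$ would contain both $X$ and $W$. So $W$ is incompatible with a member of $B_0$, and $e_W=0$. In both cases $b_W=0$.

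It follows that $e_X=1$, and so $b_X=1$ by~\eqref{eq:down}. Hence $B$ consists of the entries contained in $X$. If $W$ is compatible with $X$, choose an entry $Z$ that contains both. Then $b_W\ge b_Z\ge m_Z=\half$. So~\eqref{eq:bcode} holds and $s=s_X$. This proves (c), and the theorem. \qed

\paragraph{Indistinguishable regimes.}
The theorem says exactly which regimes can look alike to the observer.

\begin{corollary}
\label{cor:partition}
A partition of the regimes is the partition by grounded verdict of some framework iff its classes can be listed as $S_1,\dots,S_c$ so that every union of one or more regimes from $S_i$ lies in $S_1\cup\dots\cup S_i$. The framework can be chosen so that its grounded extension is always stable iff every class is union-closed.
\end{corollary}

\textit{Proof.} For necessity in the first claim, list the verdicts in an order that extends inclusion. For sufficiency, realise the table that assigns the single entry $\{1,\dots,i\}$ to the regimes in $S_i$.

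A grounded extension that is stable is the only stable extension. So necessity in the second claim follows from Proposition~\ref{prop:union}. For sufficiency, assign the entry $\{i\}$ to $S_i$ and use the system for stable semantics. At each regime, the guard of exactly one $b_W$ holds. The system then has only one solution, and this solution is two-valued. \qed

\medskip
Under deletion, the grounded condition disappears.

\begin{observation}
\label{obs:deletion}
Under deletion, every table with exactly one entry per regime is realisable under grounded semantics, with a constant priority and one mandatory perspective.
\end{observation}

\textit{Proof.} Write $T(\rho)=\{X_\rho\}$. Arguments are mandatory unless we give a source. Take an unattacked argument $a_q$ with source $q$ for each $q\in P$, and an argument $o$ attacked only by itself.

For each entry $Y$, build a separate block. It has an argument $w_\tau$ for each regime $\tau$ with $X_\tau\not\subseteq Y$, and an attacker $h_{\tau,q}$ of $w_\tau$ for each $q\in P$. If $q\in\tau$, then $h_{\tau,q}$ is attacked by itself and by $a_q$. If $q\notin\tau$, it has source $q$ and is attacked by $o$. Every $w_\tau$ attacks a self-attacking argument $z_Y$. This attacks $y_Y$, and $y_Y$ attacks all $h_{\tau,q}$ of the block. Finally, $z_Y$ attacks every $v\in V\setminus Y$.

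The arguments $a_q$ are always accepted, and $o$, $h_{\tau,q}$, $z_Y$ never are. If $X_\rho\not\subseteq Y$, each attack on $w_\rho$ is deleted or answered by some $a_q$. So $w_\rho$ is accepted, then $y_Y$, and then all $w_\tau$ of the block. If $X_\rho\subseteq Y$, every $\tau$ of the block differs from $\rho$ at some $q$. Then $h_{\tau,q}$ defeats $w_\tau$, and only $y_Y$ can answer it. No $w_\tau$ enters the grounded extension before $y_Y$, and $y_Y$ does not enter before some $w_\tau$. So none of them enters. It follows that $v$ is accepted iff it lies in every entry that contains $X_\rho$, that is, iff $v\in X_\rho$. The whole extension depends only on $X_\rho$ and grows with it. \qed

\medskip
The two readings differ because, under inversion, an admissible set defeats exactly its neighbours. The accepted arguments therefore determine the defeated ones. Under deletion, the defeated arguments can vary with the regime while the extension stays the same.

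\section{Minimal Disclosure}
\label{sec:disclosure}

We return to the board of the introduction. A \emph{rule} is a family $\Q$ of regimes with $\emptyset\ne\Q\ne2^P$. A framework with optional perspectives $P$ \emph{implements} $\Q$ under $\sigma$ if some argument $t$ is credulously $\sigma$-accepted exactly under the regimes in $\Q$. Let $\nu_\sigma(\Q)$ be the least number of $\sigma$-verdicts of such a framework, over all priorities and mandatory sets. Thus $\nu_\grounded(\Q)=2$ means that the grounded verdict can show the decision and nothing else. For a family $\mathcal S$ of regimes, let $\kappa(\mathcal S)$ be the least number of union-closed subfamilies of $\mathcal S$ that cover $\mathcal S$.

\begin{theorem}
\label{thm:count}
For every rule $\Q$,
\[
\nu_\grounded(\Q)=\kappa(2^P\setminus\Q)+1,\qquad
\nu_\pref(\Q)=\nu_\complete(\Q)=\kappa(\Q)+1,\qquad
\nu_\stable(\Q)=\kappa(\Q).
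\]
The minima are attained with a constant priority and one mandatory perspective.
\end{theorem}

\textit{Proof.} We start with the lower bounds. For a grounded verdict $E$ without $t$, the regimes under which $E$ is complete form a union-closed subfamily of $2^P\setminus\Q$. These families cover $2^P\setminus\Q$, and at least one further verdict contains $t$. For the other semantics, take a verdict $E$ with $t\in E$. The regimes under which $E$ is admissible, or stable when $\sigma=\stable$, form a union-closed subfamily of $\Q$. These families cover $\Q$. Under $\pref$ and $\complete$, a regime outside $\Q$ contributes a further verdict.

For the upper bounds we give tables that satisfy Theorem~\ref{thm:tables}. Write $X_i=\{1,\dots,i\}$. For $\grounded$, let $L_1,\dots,L_c$ be an optimal cover of $2^P\setminus\Q$, and put $L_{c+1}=2^P$. Let $T(\rho)=\{X_i\}$ for the least $i$ with $\rho\in L_i$, and let $t=c+1$. The condition holds because $K_{X_i}\subseteq L_i$.

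For the other semantics, let $L_1,\dots,L_c$ be an optimal cover of $\Q$, and put $L_0=2^P$. For $\complete$, take the nonempty chain $T(\rho)=\{X_i:\rho\in L_i\}$ and $t=1$. For $\pref$, keep only the largest entry of this chain; again $K_{X_i}\subseteq L_i$. For $\stable$, take $T(\rho)=\{\{0,i\}:i\ge1,\ \rho\in L_i\}$ and $t=0$. In this last table, regimes outside $\Q$ have no stable extension. \qed

\medskip
For $1\le r\le k$, the \emph{quorum rule} $\Q_r$ consists of the regimes of size at least $r$. \emph{Strict majority} is the case $r=\lfloor k/2\rfloor+1$.

\begin{corollary}
\label{cor:quorum}
We have $\nu_\grounded(\Q_r)=\binom{k}{r-1}+1$ and $\nu_\pref(\Q_r)=\nu_\complete(\Q_r)=2$. For every rule and each of the four semantics, $\nu_\sigma(\Q)\le\binom{k}{\lfloor k/2\rfloor}+1$. Strict majority attains this bound under grounded semantics.
\end{corollary}

\textit{Proof.} The family $\Q_r$ is union-closed. Its complement is covered by the power sets of the regimes of size $r-1$. No union-closed subfamily of the complement contains two of these regimes. For the general bound, $2^P$ splits into $\binom{k}{\lfloor k/2\rfloor}$ chains~\cite{debruijn}, and every subfamily of a chain is union-closed. \qed

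\medskip
So naming the grounded verdict of a majority rule takes $k-O(\log k)$ bits in the worst case, while naming the regime itself takes $k$. Under deletion, one bit suffices for every rule, by Observation~\ref{obs:deletion}.

\paragraph{Small frameworks.}
The frameworks of Theorem~\ref{thm:tables} have size polynomial in $2^k$, $|\Omega|$, and $|V|$. One might hope that a much smaller framework conceals a majority rule under preferred semantics. It cannot.

\begin{theorem}
\label{thm:size}
Let a framework with $n$ arguments implement strict majority under $\sigma\in\{\grounded,\stable,\pref,\complete\}$. Let $\ell$ be a positive integer with $2^\ell\ge4n(\ell+2)$. Then the framework has at least $2^{k/(2\ell)}/(4k+4)$ $\sigma$-verdicts. In particular, if $n$ is bounded by a polynomial in $k$, it has $2^{\Omega(k/\log k)}$ of them.
\end{theorem}

\textit{Proof.} For $\grounded$, Corollary~\ref{cor:quorum} gives more than $2^k/(k+1)$ verdicts. For the other semantics we count models of CNF formulas. A model is \emph{$j$-isolated} if there are at least $j$ variables such that flipping any one of them falsifies the formula. By the satisfiability coding lemma~\cite{ppz}, a CNF on $k$ variables with at most $\ell$ literals per clause has at most $2^{k-j/\ell}$ models that are $j$-isolated.

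We claim that a CNF on $k$ variables with at most $n$ clauses has at most $2^{k+1-j/\ell}$ such models. This is a width reduction in the style of~\cite{schuler}, by induction on $k$. The claim is trivial for $j\le0$. Discard tautological clauses. In each clause with more than $\ell$ literals, select $\ell+1$ of them. Consider first the $j$-isolated models in which every selection has at least two true literals. One flip cannot falsify a long clause, so they are $j$-isolated for the short clauses alone. There are at most $2^{k-j/\ell}$ of them. Every other $j$-isolated model makes at most one literal of some selection true. It thus extends one of at most $n(\ell+2)$ assignments to $\ell+1$ variables, and it is $(j-\ell-1)$-isolated in the restricted formula. By induction, the number of these models is at most
\[
n(\ell+2)\,2^{k-\ell-(j-\ell-1)/\ell}\ \le\ n(\ell+2)\,2^{2-\ell}\,2^{k-j/\ell}\ \le\ 2^{k-j/\ell}.
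\]
This proves the claim.

Let $r=\lfloor k/2\rfloor+1$, and let $E$ be a verdict that contains the target. By Proposition~\ref{prop:union}, at most $n$ clauses define the regimes under which $E$ is admissible, or stable when $\sigma=\stable$. All these regimes have size at least $r$, so those of size $r$ are $r$-isolated. Hence $E$ is an extension under at most $2^{k+1-r/\ell}$ regimes of size $r$. There are $\binom kr\ge2^{k-1}/(k+1)$ such regimes, and each needs a verdict that contains the target. Dividing, and using $r\ge k/2$, gives the bound. For the last statement, take $\ell=O(\log k)$. \qed

\section{Discussion}
\label{sec:discussion}

Three lines of work are close to ours. The first is realisability. Dunne et al.~\cite{dunne} study which sets of extensions a single Dung framework can have. Our antichain and coherence conditions descend from their incomparability, conflict-sensitivity, and closure conditions. They require the extensions to match exactly, whereas we allow accepted auxiliary arguments, so Theorem~\ref{thm:tables} does not describe exact signatures. Auxiliary arguments are used freely by Dyrkolbotn~\cite{dyrkolbotn} and by Giacomin, Linsbichler, and Woltran~\cite{giacomin}, who realise prescribed labellings and input--output behaviour. There the auxiliary arguments may carry any information. Here one framework serves all regimes and must not distinguish regimes that share an entry. Computing formulas by arguments is standard, as is the equational view of labellings~\cite{gabbay}. The new ingredients are the quiet test of Lemma~\ref{lem:compile} and the four systems that use it.

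The second line is aggregation. The union law has the form of Young's consistency axiom for voting rules~\cite{young}, although our regimes may overlap. Chen and Endriss~\cite{chen} show that admissible sets and stable extensions shared by several attack relations survive in the union of those relations. Proposition~\ref{prop:union} is a relative of their result, but under inversion $D_{\rho\cup\tau}$ is in general not $D_\rho\cup D_\tau$.

The third line starts from an outcome and asks whether some hidden choice explains it. Examples are verification in incomplete frameworks~\cite{baumeister}, also with correlated attacks~\cite{fazzinga}, and the inverse problem for preferences~\cite{zaninotto}. These are decision problems about a given framework. The same is true of the representability problem in~\cite{sc-values}. The outcomes reachable under inversion and deletion are compared in~\cite{sc-removal} on a four-argument review. Our bounds range over all frameworks. They add an exponential gap in disclosure to that comparison.

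Several questions remain. Our constructions use a mandatory perspective. Without one, all necessary conditions and lower bounds still hold, but we have no matching characterisation. We also leave open the tables that can be realised with no accepted auxiliary arguments, and the least number of verdicts for skeptical preferred acceptance. We do not know whether the exponent in Theorem~\ref{thm:size} is tight. Finally, our observer knows the priority. If the priority is secret as well, a blocked attack may have two explanations, and it would be useful to know what the record then reveals.

\end{document}
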